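# On the extremal distribution for matrices with independent rows

Claude

*Autonomous unpublished manuscript*

We extend the Golden–Thompson inequality from the exponential to every function with a convex second derivative, and show that no other continuous function has this property. It follows that, among isotropic random vectors in $\mathbb R^n$ with a given bound on the norm, a random coordinate vector maximizes the $q$th moment of the Schatten $q$-norm of $N^{-1}\sum_{i=1}^N X_i\otimes X_i-Id$, for all $n$, $N$ and $q\ge3$. At the values that they can take, the extreme singular values in the coordinate example also have the heaviest tails, up to a factor 5. We give dimension-free tail bounds for bounded vectors in $\ell_2$ and for Gram matrices of bounded kernels.

*Keywords:* Golden–Thompson inequality; random vectors in $\mathbb R^n$; Rudelson's inequality; singular values of integral operators

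## 1. Introduction

This paper identifies the worst case in the approximation of $\Lambda=\mathbb E(X\otimes X)$ by $N^{-1}\sum_{i=1}^NX_i\otimes X_i$, where $X_1,\dots,X_N$ are independent copies of a bounded random vector $X$. Mendelson and Pajor (2006), following Rudelson (1999), proved deviation inequalities for this approximation and applied them to two questions. One concerns the singular values of the matrix $\Gamma$ with rows $X_1,\dots,X_N$. The other concerns the eigenvalues of integral operators.

For the first question, suppose that $X$ is isotropic in $\mathbb R^n$, that is, $\Lambda=Id$, and that $\|X\|\le R$. Let $s_{\max}^2$ and $s_{\min}^2$ be the extreme eigenvalues of $\Gamma^*\Gamma=\sum_iX_i\otimes X_i$. The standard estimate now comes from the method of Ahlswede and Winter (2002); see also Oliveira (2010). We quote it from Tropp (2012).

**Theorem 1.1.** *Let $X$ be isotropic in $\mathbb R^n$ with $\|X\|\le R$. Put $m=N/R^2$ and $h(u)=(1+u)\log(1+u)-u$. Then, for $0<\varepsilon<1$,*
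$$\Pr(s_{\max}^2\ge(1+\varepsilon)N)\le ne^{-mh(\varepsilon)},\qquad \Pr(s_{\min}^2\le(1-\varepsilon)N)\le ne^{-mh(-\varepsilon)}.$$

Special distributions, such as log-concave ones, behave better (Adamczak *et al.* 2010). In general, the obstruction is the *coordinate vector* $X^\circ$. It takes each of the values $Re_1,\dots,Re_n$ with probability $R^{-2}$ and is $0$ otherwise (isotropy forces $R^2\ge n$). For this vector, $R^{-2}\Gamma^*\Gamma$ is diagonal, and its entries are the counts in a coupon collector's problem.

We prove that this example is exactly extremal. For all $n$ and $N$, every isotropic $X$ with $\|X\|\le R$ and every Schatten norm of order $3\le q<\infty$,
$$\mathbb E\Big\|\frac1N\sum_{i=1}^NX_i\otimes X_i-Id\Big\|_q^q\le\mathbb E\Big\|\frac1N\sum_{i=1}^NX_i^\circ\otimes X_i^\circ-Id\Big\|_q^q.\tag{1.1}$$
Moreover, for every integer $k$, the events $\{s_{\max}^2\ge kR^2\}$ and $\{s_{\min}^2\le kR^2\}$ are at most five times as likely for $X$ as for $X^\circ$ (Theorem 3.1).

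Exponential Markov bounds cannot give such a tail comparison, since they lose an unbounded factor even for real random variables (Talagrand 1995). The scalar remedy is to replace exponentials by test functions such as $(x-s)_+^3$ (Eaton 1970; Pinelis 1998; Bentkus 2004). The method of Ahlswede and Winter, however, is tied to the exponential by the following result of Golden (1965) and Thompson (1965).

**Theorem 1.2.** *If $A$ and $B$ are Hermitian matrices, then $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.*

Our main result removes this restriction. Let $A=\sum_ia_iP_i$ and $B=\sum_jb_jQ_j$ be spectral decompositions. We show that
$$\operatorname{tr}f(A+B)\le\sum_{i,j}f(a_i+b_j)\operatorname{tr}(P_iQ_j)\tag{1.2}$$
whenever $f''$ is convex, and that this condition on $f$ is necessary (Theorem 2.2). Theorem 1.2 is the case $f=\exp$. Inequality (1.2) allows one to replace the summands of a random matrix by scalars, one at a time, without losing a constant.

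The second question leads to vectors in $\ell_2$. For bounded vectors we dominate the deviation $\|\sum_i(X_i\otimes X_i-\Lambda)\|$ by a Poisson tail. Beyond about two standard deviations, this bound is optimal in terms of its parameters up to an absolute factor in the probability (Theorem 3.3). We also dominate each eigenvalue of the Gram matrix of a bounded kernel by binomial tails (Theorem 3.4). As a by-product, the proof of (1.2) gives the Lieb–Thirring inequality with the semiclassical constant for exponents $\gamma\ge3$, bounded potentials and an arbitrary non-negative kinetic symbol (Theorem 3.5).

We have not found (1.2) in the literature. The closest results known to us are due to Heinävaara (2025, 2026). He showed that $f^{(4)}\ge0$ implies the same property for $t\mapsto\operatorname{tr}f(A+tB)$. He also showed that the mean of such an $f$ under a free convolution is at most its mean under the classical convolution, which is the limiting case of (1.2) for asymptotically free matrices.

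Buchholz (2001) proved that commuting coefficients are extremal in the Gaussian non-commutative Khintchine inequality for even integer exponents. Brailovskaya and van Handel (2024) and Tropp (2026) compare independent sums with Gaussian matrices, up to error terms. The weights $\operatorname{tr}(P_iQ_j)$ form the joint distribution used by Connes (1976). Cutting a spectrum at a moving level, as we do below, is reminiscent of Rumin (2011).

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the Schatten norm, and $x_+=\max\{x,0\}$. Inequalities between operators refer to quadratic forms. The variable $\beta_{N,p}$ is binomial, $\Pi_\mu$ is Poisson with mean $\mu$, and $c_*=2e^3/9<4.47$.

## 2. The comparison inequality

A function $f:\mathbb R\to\mathbb R$ is called *4-convex* if it is of class $C^2$ and $f''$ is convex. Examples are $e^{\theta x}$, $(\pm x-s)_+^3$, and $|x-s|^q$ for $q\ge3$. The distributional derivative $\nu=f^{(4)}$ of such a function is a non-negative measure. On a compact interval $J$, Taylor's formula reads
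$$f(x)=p(x)+\frac16\int_J(x-s)_+^3\,\mathrm d\nu(s),\qquad x\in J,\tag{2.1}$$
where $p$ is a polynomial of degree at most 3.

We need the following relation between matrix summands and scalar ones.

**Assumption 2.1.** *Let $\mathcal C$ be a family of 4-convex functions that is closed under translation of the argument. Let $Y_1,\dots,Y_N$ be bounded random Hermitian $n\times n$ matrices, and let $\xi_1,\dots,\xi_N$ be bounded independent real random variables. We assume that, for every $i$ and every $\varphi\in\mathcal C$, almost surely*
$$\mathbb E\big(\varphi(Y_i)\mid Y_1,\dots,Y_{i-1}\big)\le\mathbb E\varphi(\xi_i)\cdot Id .$$

**Theorem 2.1.** *Under Assumption 2.1, for every Hermitian matrix $A$ and every $f\in\mathcal C$,*
$$\mathbb E\operatorname{tr}f\Big(A+\sum_{i=1}^NY_i\Big)\le\mathbb E\operatorname{tr}f\Big(A+\sum_{i=1}^N\xi_i\cdot Id\Big).$$

This will follow from the trace inequality, which we now state in full.

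**Theorem 2.2.** *A continuous function $f:\mathbb R\to\mathbb R$ satisfies (1.2) for all Hermitian matrices $A$ and $B$ of all sizes if and only if it is 4-convex. Moreover, for any $f\in C^4(\mathbb R)$,*
$$\sum_{i,j}f(a_i+b_j)\operatorname{tr}(P_iQ_j)-\operatorname{tr}f(A+B)=\frac{f^{(4)}(x_0)}{24}\,\|AB-BA\|_2^2\tag{2.2}$$
*for some $x_0$ in the interval $J=[\min a_i+\min b_j,\ \max a_i+\max b_j]$.*

In view of (2.1), the essential case is a truncated cube. We treat it by cutting off both spectra at a common level and then raising that level.

**Lemma 2.3.** *If $A=\sum_ia_iP_i$ and $B=\sum_jb_jQ_j$ are Hermitian, then*
$$\operatorname{tr}(A-B)_+^3\le\sum_{i,j}(a_i-b_j)_+^3\operatorname{tr}(P_iQ_j).$$

**Proof.** For real $t$, define by functional calculus
$$H_t=\min(A,t)-\min(B,t),\qquad E_t=\sum_{a_i>t}P_i,\qquad F_t=\sum_{b_j>t}Q_j.$$
The path $H_t$ is continuous and piecewise affine. It equals $0$ when $t$ is below both spectra and $A-B$ when $t$ is above both. Off the two spectra its derivative is $E_t-F_t$. Since $x_+^3$ is continuously differentiable,
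$$\frac{\mathrm d}{\mathrm dt}\operatorname{tr}(H_t)_+^3=3\operatorname{tr}\big((H_t)_+^2(E_t-F_t)\big)\le3\operatorname{tr}(H_t^2E_t)=3\|E_tH_t\|_2^2 .$$
The inequality holds because $E_t,F_t\ge0$ and $0\le(H_t)_+^2\le H_t^2$.

Now $E_t\min(A,t)=tE_t$, and therefore
$$E_tH_t=E_t\big(t-\min(B,t)\big)=E_t(t-B)_+.\tag{2.3}$$
Hence
$$3\|E_tH_t\|_2^2=\sum_{i,j}3(t-b_j)_+^2\,\mathbf 1_{\{t<a_i\}}\operatorname{tr}(P_iQ_j).$$
Integrating over $t\in\mathbb R$ proves the lemma. □

**Proof of Theorem 2.2.** Let $D(f)$ be the left-hand side of (2.2). It is linear in $f$ and depends only on the restriction of $f$ to $J$. By cyclicity of the trace,
$$\operatorname{tr}(A+B)^k=\sum_{l=0}^k\binom kl\operatorname{tr}(A^lB^{k-l})\qquad\text{for }k\le3.$$
Thus $D$ vanishes on polynomials of degree at most 3. The same expansion for $k=4$ gives
$$D(x^4)=2\operatorname{tr}(A^2B^2)-2\operatorname{tr}(ABAB)=\|AB-BA\|_2^2.$$

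Set $w(s)=\frac16D((\,\cdot-s)_+^3)$. Lemma 2.3, applied to $A$ and $s-B$, shows that $w\ge0$. If $f$ is 4-convex, then (2.1) gives $D(f)=\int_Jw\,\mathrm d\nu\ge0$, which is (1.2).

For any $f\in C^4$, Taylor's formula likewise gives $D(f)=\int_Jwf^{(4)}$. The choice $f(x)=x^4$ shows that $\int_Jw=\|AB-BA\|_2^2/24$, and (2.2) follows from the mean value theorem.

Conversely, suppose that a continuous $f$ always satisfies (1.2). Then so do its translates, and so does its convolution $g$ with a smooth, compactly supported probability density. Fix non-commuting $A$ and $B$, apply (2.2) to $g$ and the pair $x+\varepsilon A$, $\varepsilon B$, and let $\varepsilon\to0$. This gives $g^{(4)}(x)\ge0$ for every $x$. Hence $f^{(4)}\ge0$ as a distribution, so $f''$ is a convex function. □

We shall use (1.2) in the following form. If $Z$ has eigenvalues $z_l$ and orthonormal eigenvectors $u_l$, and $\varphi$ is 4-convex, then for every Hermitian $Y$,
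$$\operatorname{tr}\varphi(Z+Y)\le\sum_l\langle\varphi(z_l+Y)u_l,u_l\rangle.\tag{2.4}$$

**Proof of Theorem 2.1.** Take the $\xi_i$ independent of the $Y_i$. Fix $k$ and put
$$Z=A+\sum_{i<k}Y_i+\sum_{i>k}\xi_i\cdot Id.$$
Condition on $(Y_i)_{i<k}$ and $(\xi_i)_{i>k}$, and denote the conditional expectation by $\mathbb E'$. Almost surely, the conditional law of $Y_k$ satisfies the inequality of Assumption 2.1 for all rational translates of $f$, and hence, by continuity, for all translates. By (2.4),
$$\mathbb E'\operatorname{tr}f(Z+Y_k)\le\sum_l\mathbb E'f(z_l+\xi_k)=\mathbb E'\operatorname{tr}f(Z+\xi_k\cdot Id).$$
Take expectations and combine these inequalities for $k=N,\dots,1$. □

**Corollary 2.4.** *Let $Y_1,\dots,Y_N$ be independent copies of a random $n\times n$ matrix with $0\le Y\le Id$. Let $f$ be convex and 4-convex, and let $0\le p\le1$. Suppose either that $\mathbb EY=p\,Id$, or that $\mathbb EY\ge p\,Id$ and $f$ is non-increasing. Then*
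$$\mathbb E\operatorname{tr}f\Big(\sum_{i=1}^NY_i\Big)\le n\,\mathbb Ef(\beta_{N,p}).$$

**Proof.** Every translate $\varphi$ of $f$ satisfies $\varphi(y)\le\varphi(0)+y(\varphi(1)-\varphi(0))$ on $[0,1]$. In both cases Assumption 2.1 therefore holds with Bernoulli variables of mean $p$. □

To work in $\ell_2$, we must replace the dimension by an effective rank. This too can be done without losing a constant.

**Theorem 2.5.** *Let $Y_1,\dots,Y_N$ be independent copies of a compact self-adjoint random operator $Y$ on $\mathbb R^n$ or $\ell_2$ with $\|Y\|\le1$. Put $S_k=\sum_{i\le k}Y_i$.*

(i) *Suppose that $Y\ge0$, $\|\mathbb EY\|\le p\le1$ and $\operatorname{tr}\mathbb EY\le rp$, where $p,r>0$. If $f$ is non-decreasing, convex and 4-convex, with $f(0)=0$, then*
$$\mathbb E\operatorname{tr}f(S_N)\le r\,\mathbb Ef(\beta_{N,p}).$$

(ii) *Suppose that $\mathbb EY=0$, $\|\mathbb EY^2\|\le\sigma^2$ and $\operatorname{tr}\mathbb EY^2\le r\sigma^2$, where $\sigma,r>0$. Put $\mu=N\sigma^2$. Then, for every $s\ge0$,*
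$$\mathbb E\operatorname{tr}(S_N-s)_+^3\le r\,\mathbb E(\Pi_\mu-\mu-s)_+^3.$$

**Proof.** The hypotheses are preserved when $Y$ is replaced by $PYP$, for an orthogonal projection $P$ of finite rank. As $P$ increases to the identity, $PS_NP\to S_N$ in norm, and the ordered positive eigenvalues converge. By Fatou's lemma we may therefore assume that the dimension is finite.

(i) Put $f_j(x)=\mathbb Ef(x+\beta_{j,p})$ and $\bar f_j=f_j-f_j(0)$. Fix $j$, and let $g(x)=f_j(x+1)-f_j(x)$. This function is non-negative and non-decreasing, and $f_{j+1}=f_j+pg$. By convexity, $\bar f_j(x+y)\le\bar f_j(x)+yg(x)$ for $0\le y\le1$.

If $Z\ge0$ is fixed, then $g(Z)-g(0)\ge0$, and (2.4) gives
$$\begin{aligned}\mathbb E\operatorname{tr}\bar f_j(Z+Y)&\le\operatorname{tr}\bar f_j(Z)+\operatorname{tr}\big(g(Z)\,\mathbb EY\big)\\&\le\operatorname{tr}\bar f_j(Z)+p\operatorname{tr}\big(g(Z)-g(0)\big)+rp\,g(0)\\&=\operatorname{tr}\bar f_{j+1}(Z)+r\big(f_{j+1}(0)-f_j(0)\big).\end{aligned}$$
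Apply this conditionally with $Z=S_{N-j-1}$ and sum over $j=0,\dots,N-1$. Since $\bar f_0=f$ and $\bar f_N(0)=0$, we obtain $\mathbb E\operatorname{tr}f(S_N)\le rf_N(0)$.

(ii) Let $f(x)=(x-s)_+^3$ and, for $u\ge0$, let $f_u(x)=\mathbb Ef(x+\Pi_u-u)$. The function $f_u''$ is non-negative, non-decreasing and convex. We have $\partial_uf_u=g_u$, where
$$g_u(x)=f_u(x+1)-f_u(x)-f_u'(x)=\int_0^1(1-v)f_u''(x+v)\,\mathrm dv .$$
Each $g_u$ is non-negative and convex. Since $g_{u+v}(x)=\mathbb Eg_u(x+\Pi_v-v)$, Jensen's inequality shows that $g_u$ is non-decreasing in $u$.

Fix $u$ and put $g=\sigma^{-2}(f_{u+\sigma^2}-f_u)$. This is the average of $g_v$ over $v\in[u,u+\sigma^2]$, so it is convex and $g\ge g_u$. For $y\le1$, Taylor's formula and the monotonicity of $f_u''$ give
$$f_u(x+y)-f_u(x)-yf_u'(x)=y^2\int_0^1(1-v)f_u''(x+vy)\,\mathrm dv\le y^2g(x).\tag{2.5}$$

For any differentiable $\varphi$, write $\tilde\varphi(x)=\varphi(x)-\varphi(0)-\varphi'(0)x$. Then $\tilde g\ge0$, and (2.5) also holds with $\tilde f_u$ in place of $f_u$. Let $V=\mathbb EY^2$. For a fixed $Z$, (2.4) and (2.5) yield
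$$\begin{aligned}\mathbb E\operatorname{tr}\tilde f_u(Z+Y)&\le\operatorname{tr}\tilde f_u(Z)+\operatorname{tr}(g(Z)V)\\&\le\operatorname{tr}\tilde f_u(Z)+\sigma^2\operatorname{tr}\tilde g(Z)+r\sigma^2g(0)+g'(0)\operatorname{tr}(ZV).\end{aligned}$$
For $Z=S_{k-1}$ the last term has mean zero. Hence
$$\mathbb E\operatorname{tr}\tilde f_u(S_k)\le\mathbb E\operatorname{tr}\tilde f_{u+\sigma^2}(S_{k-1})+r\big(f_{u+\sigma^2}(0)-f_u(0)\big).$$
Take $u=(N-k)\sigma^2$ and sum over $k=1,\dots,N$. Because $s\ge0$, we have $\tilde f_0=f$ and $f_0(0)=0$. The result is $\mathbb E\operatorname{tr}f(S_N)\le rf_\mu(0)$. □

The passage from truncated cubes to tails is due to Pinelis (1998). We include the proof because we need the location of the cut-off. The lemma applies to binomial and Poisson variables and to their negatives, since a log-concave mass function has log-concave tails.

**Lemma 2.6.** *Let $\zeta$ be integer-valued with a finite third moment, and suppose that $G(k)=\Pr(\zeta\ge k)$ is log-concave on $\mathbb Z$. Then, for every integer $k$,*
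$$\inf_{s<k}\frac{\mathbb E(\zeta-s)_+^3}{(k-s)^3}\le c_*G(k).$$
*If $\zeta=\Pi_\mu$ with $\mu>0$, and $k\ge\mu+\sqrt{3\mu}+3/2$, the same bound holds for the infimum over $\mu\le s<k$.*

**Proof.** If $G(k)=0$, take $s=k-1$. If $G(k)=1$, let $s\to-\infty$. Otherwise, log-concavity provides $\theta>0$ such that $G(l)\le G(k)e^{-\theta(l-k)}$ for all integers $l$. Then $\Pr(\zeta\ge x)\le G(k)e^{-\theta(x-k)}$ for all real $x$, and
$$\mathbb E(\zeta-s)_+^3\le G(k)\int_s^\infty3(x-s)^2e^{-\theta(x-k)}\,\mathrm dx=6\theta^{-3}e^{\theta(k-s)}G(k).$$
The choice $s=k-3/\theta$ proves the first claim.

In the Poisson case, take $\theta=\log(G(k)/G(k+1))$ and put $t=k-\mu$. Since $G(k+1)\le\mu G(k)/(k+1)$, we have $\theta\ge\log(1+t/\mu)\ge2t/(2\mu+t)$. The condition on $k$ gives $2t^2-3t\ge6\mu$. Therefore $\theta t\ge3$, which means that $s\ge\mu$. □

## 3. Applications

We begin with isotropic vectors. The superscript $\circ$ refers to the coordinate vector with the same $n$ and $R$.

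**Theorem 3.1.** *Let $X$ be isotropic in $\mathbb R^n$ with $\|X\|\le R$, and let $N\ge1$.*

(i) *For every $f$ that is convex and 4-convex,*
$$\mathbb E\operatorname{tr}f\Big(\sum_{i=1}^NX_i\otimes X_i\Big)\le\mathbb E\operatorname{tr}f\Big(\sum_{i=1}^NX_i^\circ\otimes X_i^\circ\Big).$$
*In particular, (1.1) holds for $3\le q<\infty$.*

(ii) *Let $\beta=\beta_{N,1/R^2}$. For every integer $k$,*
$$\Pr(s_{\max}^2\ge kR^2)\le\min\{1,\,c_*n\Pr(\beta\ge k)\}\le5\Pr\big((s_{\max}^\circ)^2\ge kR^2\big),$$
$$\Pr(s_{\min}^2\le kR^2)\le\min\{1,\,c_*n\Pr(\beta\le k)\}\le5\Pr\big((s_{\min}^\circ)^2\le kR^2\big).$$

**Proof.** The matrix $R^{-2}\sum_iX_i^\circ\otimes X_i^\circ$ is diagonal. Its entries $N_1,\dots,N_n$ are multinomial counts, each distributed as $\beta$. Thus (i) is Corollary 2.4 for $Y=R^{-2}X\otimes X$ and the function $f(R^2\,\cdot)$. The choice $f(x)=|x/N-1|^q$ gives (1.1).

Let $S=R^{-2}\Gamma^*\Gamma$. For $s<k$, Markov's inequality and Corollary 2.4 give
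$$\Pr(s_{\max}^2\ge kR^2)\le\frac{\mathbb E\operatorname{tr}(S-s)_+^3}{(k-s)^3}\le n\,\frac{\mathbb E(\beta-s)_+^3}{(k-s)^3}.$$
By Lemma 2.6, this probability is at most $c_*a$, where $a=n\Pr(\beta\ge k)$.

Multinomial counts are negatively associated (Joag-Dev and Proschan 1983). In particular, the probability that all of them are below a given level is at most the product of the individual probabilities, and the same holds with 'above' in place of 'below'. Hence $\Pr(\max_jN_j\ge k)\ge1-e^{-a}$. By concavity and monotonicity,
$$1-e^{-a}\ge(1-e^{-1/c_*})\min\{1,c_*a\}\ge\tfrac15\min\{1,c_*a\}.$$
For the smallest singular value, repeat the argument with $-S$, $-\beta$ and $-k$. □

**Remark.** The restriction to integers in (ii) is necessary. Take $N=2$, $R^2=n$, and $X$ uniform on the sphere of radius $R$. Then $s_{\max}^2>R^2$ almost surely, whereas $(s_{\max}^\circ)^2>R^2$ has probability $1/n$.

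Theorem 3.1 has a geometric reading. Let $Id=\sum_jc_ju_j\otimes u_j$ be John's decomposition of the identity by contact points of a convex body, and let $X=\sqrt n\,u_j$ with probability $c_j/n$. The cube produces the coordinate vector, up to signs. In the sense of (1.1), the cube is therefore the worst body for approximating John's decomposition by independent sampling.

The tail comparison also determines the worst-case sample size up to an additive term of order $n$. For $0<\varepsilon,\delta<1$, let $N(n,\varepsilon,\delta)$ be the least $N_0$ such that
$$\Pr\Big(\Big\|\frac1N\sum_{i=1}^NX_i\otimes X_i-Id\Big\|>\varepsilon\Big)\le\delta$$
for all $N\ge N_0$ and all isotropic $X$ in $\mathbb R^n$ with $\|X\|\le\sqrt n$.

**Corollary 3.2.** *For fixed $\varepsilon$ and $\delta$, as $n\to\infty$,*
$$N(n,\varepsilon,\delta)=\frac n{h(\varepsilon)}\Big(\log n-\frac12\log\log n+O(1)\Big).$$

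**Proof.** Put $m=N/n$. Theorem 1.1 covers the range $mh(\varepsilon)\ge2\log n$, so suppose that $\frac12\log n\le mh(\varepsilon)\le2\log n$.

Let $\beta=\beta_{N,1/n}$, and let $k$ be an integer within distance 1 of $(1+\varepsilon)m$. Then $\Pr(\beta=k)=(1+o(1))e^{-m}m^k/k!$. For large $n$, the ratios of consecutive probabilities beyond $k$ are at most $(1+\varepsilon/2)^{-1}$. By Stirling's formula, $n\Pr(\beta\ge k)$ is comparable, with constants depending only on $\varepsilon$, to $e^{-z}$, where
$$z=mh(\varepsilon)-\log n+\tfrac12\log\log n.$$

If $z$ exceeds a large constant, Theorem 3.1(ii) bounds the probability of an upper deviation by $\delta/2$. The probability of a lower deviation then tends to 0 by Theorem 1.1, because $h(-\varepsilon)>h(\varepsilon)$.

If $z$ is below a sufficiently negative constant, take $k$ to be the least integer greater than $(1+\varepsilon)m$. The coordinate vector then fails with probability at least $1-\exp(-n\Pr(\beta\ge k))>\delta$. □

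Next we drop isotropy and allow infinite dimension. The following result sharpens Corollary 2.6 of Mendelson and Pajor (2006).

**Theorem 3.3.** *Let $X$ be a random vector in $\mathbb R^n$ or $\ell_2$ with $\|X\|\le R$ and $\Lambda\ne0$. Put $r=\operatorname{tr}\Lambda/\|\Lambda\|$ and $\mu=N\|\Lambda\|/R^2$. For every integer $k\ge\mu+\sqrt{3\mu}+3/2$,*
$$\Pr\Big(\Big\|\sum_{i=1}^N(X_i\otimes X_i-\Lambda)\Big\|\ge(k-\mu)R^2\Big)\le9r\Pr(\Pi_\mu\ge k).$$

**Proof.** Each of the operators $Y=\pm R^{-2}(X\otimes X-\Lambda)$ is centred and has norm at most 1. Moreover,
$$\mathbb EY^2=R^{-4}\big(\mathbb E(\|X\|^2X\otimes X)-\Lambda^2\big)\le R^{-2}\Lambda.$$
Theorem 2.5(ii) therefore applies with $\sigma^2=\|\Lambda\|/R^2$. For $\mu\le s<k$, the probability that $\sum_iY_i$ has an eigenvalue at least $k-\mu$ is at most $r\,\mathbb E(\Pi_\mu-s)_+^3/(k-s)^3$. Apply Lemma 2.6, add the bounds for the two signs, and use $2c_*<9$. □

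The dimension-free inequalities of Minsker (2017) and Martinez-Taboada and Ramdas (2026) rest on exponential moments. For a Poisson tail, the best bound of that kind is $e^{-\mu h(k/\mu-1)}$. Stirling's formula and a geometric series give
$$\Pr(\Pi_\mu\ge k)\le\frac{\sqrt k}{\sqrt{2\pi}\,(k-\mu)}\,e^{-\mu h(k/\mu-1)},$$
so Theorem 3.3 gains an unbounded factor.

No further unbounded factor can be gained in terms of $r$, $\mu$ and $k$. Indeed, let $r$ be an integer, and let $X$ equal each of $Re_1,\dots,Re_r$ with probability $\mu/N$, and $0$ otherwise. As $N\to\infty$, the lower limit of the probability in the theorem is at least $1-\exp(-r\Pr(\Pi_\mu\ge k))$. This is at least one tenth of $\min\{1,9r\Pr(\Pi_\mu\ge k)\}$.

We turn to integral operators. Let $L$ be a continuous positive-definite kernel on a compact metric space carrying a probability measure, and let $t_1,\dots,t_N$ be independent points with that law. Denote by $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of the integral operator $T_L$. Denote by $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ those of the unnormalized Gram matrix $(L(t_i,t_l))_{i,l\le N}$, completed by zeros.

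**Theorem 3.4.** *Suppose that $L(t,t)\le R^2$ for all $t$, and let $j$ be an index with $\lambda_j>0$. Put $\beta=\beta_{N,\lambda_j/R^2}$ and $r_j=\lambda_j^{-1}\sum_{i\ge j}\lambda_i$. For every integer $k\ge0$,*
$$\Pr(\hat\lambda_j\ge kR^2)\le c_*r_j\Pr(\beta\ge k),\qquad\Pr(\hat\lambda_j\le kR^2)\le c_*\,j\Pr(\beta\le k).$$

**Proof.** Let $X=L(t,\cdot)$, viewed in the reproducing kernel Hilbert space of $L$. Then $\|X\|\le R$. The non-zero eigenvalues of $\Lambda$ are those of $T_L$, and the non-zero eigenvalues of $\sum_iX_i\otimes X_i$ are those of the Gram matrix. By scaling, assume that $R=1$.

Let $P$ be the projection onto the first $j$ eigenvectors of $\Lambda$. By the min–max principle, $\hat\lambda_j$ is at least the smallest eigenvalue of $\sum_iPX_i\otimes PX_i$ on the range of $P$. On that space $\mathbb E(PX\otimes PX)\ge\lambda_jId$. The second inequality follows from Corollary 2.4 with $f(x)=(-x-s)_+^3$ and from Lemma 2.6 applied to $-\beta$.

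The first inequality is trivial for $k=0$, so let $k\ge1$. Let $Q$ be the projection onto the orthogonal complement of the first $j-1$ eigenvectors. Then $\hat\lambda_j\le\|\sum_iQX_i\otimes QX_i\|$. For $s<k$, put
$$a=\mathbb E(\beta-s)_+^3,\qquad b=(k-s)^3,\qquad c=(-s)_+^3<b.$$
Theorem 2.5(i) with $f(x)=(x-s)_+^3-c$ gives $\Pr(\hat\lambda_j\ge k)\le r_j(a-c)/(b-c)$. If $a\le b$, this is at most $r_ja/b$. If $a>b$, then $r_ja/b>1$. In either case the probability is at most $r_ja/b$, and Lemma 2.6 completes the proof. □

Our last application is deterministic. Let $T:\mathbb R^d\to[0,\infty)$ be measurable, and let $T(-i\nabla)$ be the corresponding Fourier multiplier on $L_2(\mathbb R^d)$. The Lieb–Thirring problem compares the negative spectrum of $T(-i\nabla)-V$ with its phase-space approximation. For $T(\omega)=\|\omega\|^2$, Laptev and Weidl (2000) proved the inequality below for all $\gamma\ge3/2$. For $\gamma\ge3$, no property of the symbol is needed; in particular, all positive powers of the Laplacian are covered.

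**Theorem 3.5.** *Let $T\ge0$ be measurable, let $V\ge0$ be bounded and measurable, and let $\gamma\ge3$. Then*
$$\operatorname{tr}\big(V-T(-i\nabla)\big)_+^\gamma\le\frac1{(2\pi)^d}\iint\big(V(x)-T(\omega)\big)_+^\gamma\,\mathrm dx\,\mathrm d\omega .$$

**Proof.** For $\gamma>3$, the function $x_+^\gamma$ is a positive multiple of $\int_0^\infty(x-s)_+^3s^{\gamma-4}\,\mathrm ds$. As in Aizenman and Lieb (1978), it therefore suffices to treat $\gamma=3$ and to apply the result to $T+s$.

Let $A$ be multiplication by $V$, let $B=T(-i\nabla)$, and define $H_t$ and $E_t$ as in Lemma 2.3. For $t\ge0$ these operators are bounded, $H_0=0$, and $\|H_t-H_s\|\le|t-s|$. Fix $m$, and let $\Phi(t)$ be the sum of the cubes of the positive parts of the $m$ largest min–max values of $H_t$. This function is locally Lipschitz.

Fix $t\ge0$ and $0<\eta<1$. Let $\mu_k$ run over the positive numbers among the $m$ largest min–max values of $H_{t+\eta}$. Each is an eigenvalue, counted with multiplicity, or the top of the essential spectrum. Hence there are orthonormal vectors $\psi_k$ with $\|H_{t+\eta}\psi_k-\mu_k\psi_k\|\le\eta^2$. Since $H_t\ge H_{t+\eta}-\eta E_t$, the min–max principle and convexity give
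$$\Phi(t)\ge\sum_k\langle H_t\psi_k,\psi_k\rangle_+^3\ge\Phi(t+\eta)-3\eta\sum_k\mu_k^2\|E_t\psi_k\|^2-O(\eta^2),$$
where the implied constants depend only on $m$ and $t$.

By (2.3), $\mu_kE_t\psi_k=E_t(t-B)_+\psi_k+O(\eta)$. Letting $\eta\to0$, we obtain, for almost every $t$,
$$\Phi'(t)\le3\|E_t(t-B)_+\|_2^2=\frac3{(2\pi)^d}\iint\mathbf 1_{\{t<V(x)\}}\,(t-T(\omega))_+^2\,\mathrm dx\,\mathrm d\omega .$$
The equality is Plancherel's theorem. Integrate over $0\le t\le\|V\|_\infty$, use $A-B\le H_{\|V\|_\infty}$, and let $m\to\infty$. □

## References

Adamczak, R., Litvak, A.E., Pajor, A. and Tomczak-Jaegermann, N. (2010) Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, **23**, 535–561.

Ahlswede, R. and Winter, A. (2002) Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, **48**, 569–579.

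Aizenman, M. and Lieb, E.H. (1978) On semi-classical bounds for eigenvalues of Schrödinger operators. *Phys. Lett. A*, **66**, 427–429.

Bentkus, V. (2004) On Hoeffding's inequalities. *Ann. Probab.*, **32**, 1650–1673.

Brailovskaya, T. and van Handel, R. (2024) Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, **34**, 1734–1838.

Buchholz, A. (2001) Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, **319**, 1–16.

Connes, A. (1976) Classification of injective factors. *Ann. of Math.*, **104**, 73–115.

Eaton, M.L. (1970) A note on symmetric Bernoulli random variables. *Ann. Math. Statist.*, **41**, 1223–1226.

Golden, S. (1965) Lower bounds for the Helmholtz function. *Phys. Rev.*, **137**, B1127–B1128.

Heinävaara, O. (2025) Tracial joint spectral measures. *Invent. Math.*, **239**.

Heinävaara, O. (2026) Convolution comparison measures. Preprint.

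Joag-Dev, K. and Proschan, F. (1983) Negative association of random variables with applications. *Ann. Statist.*, **11**, 286–295.

Laptev, A. and Weidl, T. (2000) Sharp Lieb–Thirring inequalities in high dimensions. *Acta Math.*, **184**, 87–111.

Martinez-Taboada, D. and Ramdas, A. (2026) Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465.

Mendelson, S. and Pajor, A. (2006) On singular values of matrices with independent rows. *Bernoulli*, **12**, 761–773.

Minsker, S. (2017) On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, **127**, 111–119.

Oliveira, R.I. (2010) Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, **15**, 203–212.

Pinelis, I. (1998) Optimal tail comparison based on comparison of moments. In E. Eberlein, M. Hahn and M. Talagrand (eds), *High Dimensional Probability*, Progr. Probab. 43, pp. 297–314. Basel: Birkhäuser.

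Rudelson, M. (1999) Random vectors in the isotropic position. *J. Funct. Anal.*, **164**, 60–72.

Rumin, M. (2011) Balanced distribution-energy inequalities and related entropy bounds. *Duke Math. J.*, **160**, 567–597.

Talagrand, M. (1995) The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, **31**, 689–702.

Thompson, C.J. (1965) Inequality with applications in statistical mechanics. *J. Math. Phys.*, **6**, 1812–1813.

Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, **12**, 389–434.

Tropp, J.A. (2026) Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.
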